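# A Compute-Optimal Model Is at Most Half Trained

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many parameters of a compute-optimal random features model are actually trained. We count them by the effective dimension $k$ that a model with $d$ parameters has reached when training stops. The answer is at most half. For gradient flow, with any data spectrum and at every $d$, a run with $k\ge (d+7)/2$ is matched or beaten on every target by a wider run of smaller expected cost. This follows from a non-asymptotic exchange inequality between width and training time. For one-pass SGD on power-law random features above the high-dimensional line, the law holds asymptotically at every stable learning rate. There we compute the limit of $k/d$ along the compute-optimal curve. It is positive in Phase Ia, vanishes linearly at the boundary of Phase II, and is zero in Phases II and III. Its supremum is $1/2$, so the constant is sharp.

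## 1 Introduction

Language models trained on a fixed compute budget are stopped well before they converge [2, 3]. The budget can be spent on parameters or on steps:
$$\text{flops } \mathfrak f=(\text{iterations } r\times\text{batch size } B)\times\text{parameters } d. \tag{1}$$
Paquette, Paquette, Xiao and Pennington [1] found the exponents of the best split for one-pass SGD on *power-law random features* (PLRF). Their phases differ in how far training goes. In Phase I the optimal run reaches the limiting loss of the model, up to a constant factor. In Phases II and III it stops polynomially earlier. This suggests a question that exponents cannot settle: *what fraction of its parameters does a compute-optimal model ever train?*

**Main contributions.** We show that this fraction has a ceiling of $1/2$, which depends on neither the data nor the target.

*Arbitrary spectra.* Suppose a gradient flow run has trained a fraction $u>1/2$ of its parameters. For any $\delta$ up to about $2u-1$, the model can be widened by a factor $1+\delta$ and the run shortened by a factor $1-\delta$, with no increase in expected loss on any target (Corollary 2.2). The cost falls by the factor $1-\delta^2$, which can be made about $4u(1-u)$. The proof treats the random model itself and uses no deterministic equivalent.

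*Power-law spectra.* Above the high-dimensional line, the law extends to SGD (Theorem 2.3). We find the limiting trained fraction in every phase there, and show that $1/2$ cannot be lowered (Theorem 3.1). The trained fraction is an order parameter for the transition from Phase Ia to Phase II.

*A queue.* In continuous time, the forcing function of [1] is exactly the infinite-width loss averaged over the idle time of a single-server queue (Proposition 2.4). The trained fraction corresponds to the probability that the server is busy.

**Related work.** The model goes back to [4]. Compute-optimal exponents were derived in [1, 5, 6], and later for momentum and schedules in [7, 8, 9]. Wen et al. [10] obtain leading constants for power-law spectra in their study of learning-rate transfer. Simon et al. [11] show that more random features are better for tuned ridge regression, when features are free. To our knowledge, no earlier work constrains the compute-optimal allocation by a sharp constant that is independent of the spectrum and the target.

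The closest idea to ours is that sketching renormalizes the ridge parameter, as in LeJeune et al. [12, eq. (4.4)]; see also [13, 14, 15]. That identity suggests the exchange rate in Theorem 2.1. It is an approximation for resolvents, however, and does not by itself order the losses of two runs. Section A gives further credits.

### 1.1 Problem Setup: The Trained Fraction of a Random Features Model

The loss is $\mathcal P(\theta)=\mathbb E_x(\langle W^Tx,\theta\rangle-\langle x,b\rangle)^2$, where $W\in\mathbb R^{v\times d}$ has independent $N(0,1/d)$ entries.

**Assumption 1 (Data and target).** The data are $x\sim N(0,D)$, where $D=\mathrm{diag}(\lambda_j)$, $\lambda_j>0$ and $\sum_j\lambda_j<\infty$. The vector $\xi=D^{1/2}b$ is square summable. The dimension $v\le\infty$ stays fixed when $d$ changes.

Put $\hat K_d=D^{1/2}WW^TD^{1/2}$ and $\check K_d=W^TDW$.

**Algorithmic set-up.** One-pass SGD starts at $\theta_0=0$ and uses fresh samples at each step:
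$$\theta_{r+1}=\theta_r-\gamma\sum_{i=1}^BW^Tx_r^i\big(\langle W^Tx_r^i,\theta_r\rangle-\langle x_r^i,b\rangle\big).$$
The training time is $t=\gamma Br$, so the cost (1) is proportional to $td$. The corresponding gradient flow has loss
$$F_d(t)=\langle\xi,e^{-2t\hat K_d}\xi\rangle,\qquad \bar F(t,d)=\mathbb E F_d(t).$$
Along an eigenvector of $\check K_d$ with eigenvalue $a$, the parameter error of the flow decays like $e^{-ta}$. The direction is therefore trained when $ta\gg1$ and untrained when $ta\ll1$.

**Definition 1.1 (Trained fraction).** Let
$$N(t,d)=\mathrm{Tr}\,\big[t\check K_d(1+t\check K_d)^{-1}\big],\qquad k(t,d)=\mathbb EN(t,d),\qquad u(t,d)=k(t,d)/d.$$

Thus $N$ is the usual effective dimension [16], at the ridge parameter $1/t$ usually paired with time $t$ [17]. At most $(1+1/L)N$ directions have had their error reduced by a factor $e^{L}$.

For statements about SGD we specialize as follows.

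**Assumption 2 (Above the high-dimensional line).** We have $v=\infty$, $\lambda_j=j^{-2\alpha}$ with $2\alpha>1$, and a fixed $\xi\ne0$. The constants $\gamma,B$ satisfy the stability conditions of [1]:
$$\gamma(B+1)<2,\qquad \rho:=\sum_j\frac{\gamma\lambda_j}{2-\gamma(B+1)\lambda_j}<1.$$

The SGD loss is $P(r,d)=\mathbb E\min\{\mathbb E[\mathcal P(\theta_r)\mid W],\|\xi\|^2\}$. We cap it at the initial loss because exponentially rare draws of $W$ make SGD unstable.

**Main goal.** Let $d^\star(\mathfrak f)$ minimize $P(\lfloor\mathfrak f/(Bd)\rfloor,d)$ over $1\le d\le \mathfrak f/B$, and let $P^\star(\mathfrak f)$ be the minimum. We want the trained fraction $u^\star(\mathfrak f)$ of this run.

**Notation.** We write $\preceq$ for the semidefinite order and $\sim$ when a ratio tends to one. Positive constants $c,C$ may change from line to line.

## 2 Trading Training Time for Width

The following heuristic explains the constant. By the ridge identity of [12], a model of width $d$ needs $(1-k/d)^{-1}$ times as long as an infinitely wide one to reach effective dimension $k$. Reaching $k$ therefore costs a multiple of $d^2/(d-k)$, which is smallest at $d=2k$.

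However, two runs with the same $k$ can have very different losses. The next theorem shows that the difference favors the wider model, for all targets at once. Section B has the proofs of the theorem and its corollary.

**Theorem 2.1 (Exchange inequality).** *Suppose Assumption 1 holds. Let $n>d\ge1$, $t>0$ and $k=k(t,d)$. There is a time $T$, determined by $t$, $d$ and the eigenvalues of $\check K_n$, such that*
$$\mathbb E\,e^{-2T\hat K_n}\preceq\mathbb E\,e^{-2t\hat K_d}\qquad\text{and}\qquad \mathbb ET\le t\,\frac{1-(k-3)/d}{1-(k-3)/n}. \tag{2}$$
*In particular, $\mathbb EF_n(T)\le\bar F(t,d)$ for every target.*

**Corollary 2.2 (Half law).** *Let $\varepsilon\ge0$, and let $n=(1+\delta)d$ be an integer with*
$$0<\delta\le 2u(t,d)-1-6/d-2\varepsilon.$$
*Then $\mathbb ET\le(1-\delta)t$, so the wider run has expected cost at most $(1-\delta^2)td$. With a deterministic stopping time,*
$$\bar F\big((1-\delta)t,(1+\delta)d\big)\le\bar F(t,d)+e^{-2\varepsilon^2d}\|\xi\|^2. \tag{3}$$

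With $\varepsilon=0$, the choice $n=d+1$ is allowed as soon as $k\ge(d+7)/2$.

**Remark.** The effective dimension involves neither labels nor a second model. The unlabeled features of one run can therefore show that the model is too small for its budget.

SGD noise does not change the conclusion (see Section E).

**Theorem 2.3 (Half law for SGD).** *Suppose Assumption 2 holds. Let $d\to\infty$ and $r=r(d)$ with $u(\gamma Br,d)\to u>1/2$. For every fixed $\delta\in(0,2u-1)$,*
$$\limsup_{d\to\infty}\frac{P\big(\lceil(1-\delta)r\rceil,\lceil(1+\delta)d\rceil\big)}{P(r,d)}\le1 .$$

The target need not follow a power law, and the learning rate may be anywhere below the stability threshold.

### 2.1 The forcing function as a queue

In [1], the resolvent $(\hat K_d+s)^{-1}$ is replaced by $\mathscr R=(mD+s)^{-1}$. Here $m>0$ is determined by
$$s=\kappa-\frac1d\sum_j\frac{\lambda_j\kappa}{\lambda_j+\kappa},\qquad\kappa=s/m. \tag{4}$$
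The resulting forcing function $\mathscr F_d$, in continuous time, is characterized by $\int_0^\infty2e^{-2st}\mathscr F_d(t)\,dt=\langle\xi,\mathscr R\xi\rangle$ for all $s>0$. Let $F_\infty(t)=\langle\xi,e^{-2tD}\xi\rangle$.

Consider a server that works at unit speed and starts empty. For each $j$, jobs arrive as a Poisson process of rate $2\lambda_j/d$ and have exponential sizes of mean $1/(2\lambda_j)$. Let $I_t$ be the total idle time up to time $t$.

**Proposition 2.4 (Finite width is a time change).** *For every spectrum and target, $\mathscr F_d(t)=\mathbb EF_\infty(I_t)$. At an independent exponential time of rate $2s$, the server is busy with probability $1-m$.*

The proof is in Section C. The number $1-m$ is the deterministic equivalent of $u(1/s,d)$. So a finite model learns like an infinite one, but only while the server is idle. Jobs of size $x$ arrive with intensity $\frac4d\sum_j\lambda_j^2e^{-2\lambda_jx}$, a multiple of the infinite-width SGD noise kernel of [1].

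This gives an informal reading of two terms in [1]. The limiting loss $\mathscr F_0$ arises because the load $v/d$ exceeds one. The distortion term $\mathscr F_{ac}$ comes from a single early job that outlasts the run. Such a job contributes about $d^{-1}\|b\|^2\sum_j\lambda_je^{-2t\lambda_j}$, which agrees with [1, Table 1], constant included.

## 3 The Trained Fraction across the Phases

Now take $b_j=j^{-\beta}$ with $2\alpha+2\beta>1$. Set
$$p=\frac1{2\alpha},\qquad c_p=\frac{\pi p}{\sin\pi p},\qquad\sigma=1-p(1-2\beta)_+,\qquad\eta=\frac\sigma{1+p}.$$
Phase Ia is the case $\sigma<1$. With $\mathrm{sinc}\,z=\sin(\pi z)/(\pi z)$, define the entire function
$$\Psi_\sigma(y)=\sum_{n\ge0}\frac{\Gamma(\sigma+n(1-p))}{n!}\,\mathrm{sinc}(\sigma-np)\,y^n. \tag{5}$$
After rescaling, the IsoFLOP curve converges to $y^{-\eta}\Psi_\sigma(y)$, where $y=c_p(2t)^p/d$. Sections F and G prove this and deduce the following.

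**Theorem 3.1 (Compute-optimal trained fraction).** *Suppose Assumption 2 holds.*

*(a) If $\beta\ge1/2$, then $u^\star(\mathfrak f)\to0$ as $\mathfrak f\to\infty$.*

*(b) If $\beta<1/2$, then $y^{-\eta}\Psi_\sigma(y)$ has exactly one critical point $y^\star>0$, which is its minimum. Moreover*
$$d^\star(\mathfrak f)\sim\big(c_p(2\gamma\mathfrak f)^p/y^\star\big)^{1/(1+p)},\qquad u^\star(\mathfrak f)\to u_\infty\in(0,\tfrac12],$$
*where $u_\infty$ solves $2^pu(1-u)^{-p}=y^\star$. It does not depend on $\gamma$ or $B$.*

*(c) As $\beta\uparrow1/2$ with $\alpha$ fixed, $u_\infty\sim2^{-p}\Gamma(p)(1-2\beta)$. As $\alpha\to\infty$ with $\sigma\in(0,1)$ fixed, $u_\infty\to1/2$.*

**Table 1. Limiting trained fraction of compute-optimal SGD.**

| Region | $\lim u^\star(\mathfrak f)$ |
|---|---|
| Phase Ia | $u_\infty\in(0,1/2]$ |
| Phase Ia, $\beta=\frac12-(1-\sigma)\alpha$, $\alpha\to\infty$ | tends to $1/2$ |
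| Phase Ia, $(\alpha,\beta)=(1,0)$ | about $0.263$ |
| Phase Ia, $\beta\uparrow1/2$ | $\sim2^{-p}\Gamma(p)(1-2\beta)$ |
| Phases II and III, and the line $\beta=1/2$ | $0$ |

**Phase Ia. A positive fraction is trained.** The optimal run trains a fixed share of the model. At $(\alpha,\beta)=(1,0)$ there is a closed form:
$$\Psi_{1/2}(y)=y\big(1+\mathrm{erf}(y/2)\big)+\tfrac2{\sqrt\pi}e^{-y^2/4}. \tag{6}$$
Then $y^\star$ solves $\sqrt\pi\,y(1+\mathrm{erf}(y/2))=e^{-y^2/4}$, which gives $y^\star\approx0.434$ and $u_\infty\approx0.263$. Even in this capacity-constrained phase, about three quarters of the model is left untrained.

**Phases II and III. A vanishing fraction is trained.** Here extra parameters are bought to reduce the distortion $\mathscr F_{ac}$ of the leading features. The directions they add are almost never trained.

**Other observations.** The proof of Theorem 2.1 conditions on the wider model. It therefore also compares any fixed linear model with its rescaled restriction to a uniformly random subspace of parameters. It also applies to other cost models. If a run costs $td^{a}$ with $a>0$, then (2) leads to minimizing $n^{a+1}/(n-k+3)$, and the ceiling becomes $a/(a+1)$.

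**Conclusion.** It does not pay to train more than half of a Gaussian random features model, and the constant is sharp within Phase Ia. For gradient flow the result covers every spectrum. It is exact when the wider run may choose its stopping time from its own spectrum, and it has the exponentially small error (3) otherwise. For SGD we have proved it for constant learning rates and $2\alpha>1$. We leave open whether it holds for SGD with a tuned learning rate below the high-dimensional line.

## References

[1] E. Paquette, C. Paquette, L. Xiao, J. Pennington. 4+3 phases of compute-optimal neural scaling laws. arXiv:2405.15074.

[2] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361.

[3] J. Hoffmann et al. Training compute-optimal large language models. arXiv:2203.15556.

[4] A. Maloney, D. Roberts, J. Sully. A solvable model of neural scaling laws. arXiv:2210.16859.

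[5] B. Bordelon, A. Atanasov, C. Pehlevan. A dynamical model of neural scaling laws. ICML, 2024.

[6] L. Lin, J. Wu, S. Kakade, P. Bartlett, J. Lee. Scaling laws in linear regression: compute, parameters, and data. NeurIPS, 2024.

[7] D. Ferbach, K. Everett, G. Gidel, E. Paquette, C. Paquette. Dimension-adapted momentum outscales SGD. arXiv:2505.16098.

[8] B. Bordelon, F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774.

[9] Y. Wang, F. Liu, Y. Chen. From spectra to joint schedules in LLM pre-training: 3+3(+2) scaling-law regimes. arXiv:2609.40148.

[10] G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.

[11] J. Simon, D. Karkada, N. Ghosh, M. Belkin. More is better in modern machine learning. ICLR, 2024.

[12] D. LeJeune, P. Patil, H. Javadi, R. Baraniuk, R. Tibshirani. Asymptotics of the sketched pseudoinverse. arXiv:2211.03751.

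[13] A. Atanasov, B. Bordelon, J. Zavatone-Veth, C. Paquette, C. Pehlevan. Two-point deterministic equivalence for stochastic gradient dynamics in linear models. arXiv:2502.05074.

[14] C. Cheng, A. Montanari. Dimension free ridge regression. Ann. Statist., 2024.

[15] L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents for random feature regression. NeurIPS, 2024.

[16] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math., 2007.

[17] A. Ali, J. Z. Kolter, R. Tibshirani. A continuous-time view of early stopping for least squares regression. AISTATS, 2019.

[18] L. Kleinrock. Power and deterministic rules of thumb for probabilistic problems in computer communications. ICC, 1979.

[19] A. Kuznetsov. On free regular and Bondesson convolution semigroups. J. Theoret. Probab., 2020.

[20] T. Hasebe, A. Kuznetsov. On free stable distributions. Electron. Commun. Probab., 2014.

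[21] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[22] J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.

[23] B. Stanković. On the function of E. M. Wright. Publ. Inst. Math. (Beograd), 1970.

---

# Supplementary material

**Outline of the paper.** Section A gives further related work. Sections B and C prove the results for arbitrary spectra. Section D collects estimates for power-law spectra, and Section E passes from gradient flow to SGD. Section F studies $\Psi_\sigma$, and Section G proves Theorem 3.1.

## A Additional Related Work

**Early stopping and ridge.** Gradient flow and ridge regression are compared in [17] up to a constant factor in risk. Such a factor would hide the constant $1/2$. We use instead that $e^{-2x}$ is a convex function of $1/(1+x)$. Lemma D.2 is a standard deterministic equivalent of the kind proved in [14, 15]; we include a short proof of the form we need.

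**Queues and free probability.** Equation (4) has the form of the classical Kendall–Takács equation for a busy period. Kuznetsov [19] uses this type of equation to link free and classical convolution semigroups. Kleinrock [18] observed that throughput divided by delay in an M/M/1 queue is proportional to $u(1-u)$, where $u$ is the load. The heuristic in Section 2 is the same optimization. The equation for $\omega$ in Lemma D.2 appears in other variables in [1, Appendix E], where it is solved for $\alpha=1$. It describes a free stable law, and related series appear in [20].

## B Proof of the Exchange Inequality

We use three facts about a standard Gaussian $\nu\times d$ matrix $Z$ with $\nu\ge d$ [21, Chapters 2 and 3].

- The matrix $Z(Z^TZ)^{-1/2}$ is uniform among isometries and is independent of $Z^TZ$.
- For fixed $z\ne0$, the ratio $|z|^2/z^T(Z^TZ)^{-1}z$ has law $\chi^2_{\nu-d+1}$.
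- If $\nu\ge d+2$, then $\mathbb E(Z^TZ)^{-1}=I/(\nu-d-1)$.

*Proof of Theorem 2.1.*

**Step 1: Coupling.** Let $W_n$ be the embedding of width $n$, and let $Q$ be an independent uniform $n\times d$ isometry. Then $\sqrt{n/d}\,W_nQ$ has the law of the embedding of width $d$. Write $\mathbb E_Q$ for expectation given $W_n$, and put $\tau=tn/d$.

Take a singular value decomposition $D^{1/2}W_n=\Phi A^{1/2}O^T$, with $A=\mathrm{diag}(a_1,\dots,a_n)$. The columns $\phi_i$ of $\Phi$ with $a_i>0$ are orthonormal. Absorbing $O^T$ into $Q$ gives
$$\hat K_n=\Phi A\Phi^T,\qquad t\hat K_d=\tau\,\Phi A^{1/2}QQ^TA^{1/2}\Phi^T,\qquad t\check K_d=\tau\,Q^TAQ.$$
Both $\hat K_n$ and $\hat K_d$ vanish on the orthogonal complement of these $\phi_i$. Changing the sign of a row of $Q$ preserves its law. Hence $\mathbb E_Qe^{-2t\hat K_d}$ is diagonal in the $\phi_i$, and it suffices to compare diagonal entries.

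**Step 2: Convexity.** Let $q_1,\dots,q_n\in\mathbb R^d$ be the rows of $Q$. By the Woodbury and Sherman–Morrison formulas,
$$\langle\phi_i,(1+t\hat K_d)^{-1}\phi_i\rangle=\frac1{1+a_ix_i},\qquad x_i=\tau\,q_i^T\Big(I+\tau\sum_{j\ne i}a_jq_jq_j^T\Big)^{-1}q_i .$$
We have $e^{-2x}=\varphi(1/(1+x))$ for $\varphi(h)=e^{2-2/h}$, and $\varphi''(h)=4(1-h)h^{-4}\varphi(h)\ge0$ on $(0,1]$. Apply Jensen's inequality to the spectral measure of $\hat K_d$ at $\phi_i$, and then to $\mathbb E_Q$. This gives
$$\mathbb E_Q\langle\phi_i,e^{-2t\hat K_d}\phi_i\rangle\ge\mathbb E_Qe^{-2a_ix_i}\ge e^{-2a_i\mathbb E_Qx_i}. \tag{7}$$
It remains to bound $\mathbb E_Qx_i$ uniformly in $i$.

**Step 3: The law of $x_i$.** Write $Q=Z(Z^TZ)^{-1/2}$, where $Z$ is standard Gaussian with rows $z_j$. Put
$$S_0=\sum_{j\ne i}z_jz_j^T,\qquad S=\sum_{j\ne i}(1+\tau a_j)z_jz_j^T,\qquad\chi=z_i^TS^{-1}z_i .$$
Both matrices are invertible almost surely, since $n-1\ge d$. Then
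$$x_i/\tau=z_i^T(S+z_iz_i^T)^{-1}z_i=\chi/(1+\chi).$$
Also $\chi=\zeta^TM\zeta$, where $\zeta=S_0^{-1/2}z_i$ and $M=S_0^{1/2}S^{-1}S_0^{1/2}$.

Let $Z'$ be $Z$ without row $i$. The matrix $M$ is a function of $Z'S_0^{-1/2}$, so it is independent of $\zeta$. The vector $\zeta$ is rotation invariant, and $|\zeta|^2$ is a ratio of independent $\chi^2_d$ and $\chi^2_{n-d}$ variables. So $\zeta$ has the law of $g/\sqrt V$, with $g\sim N(0,I_d)$ and $V\sim\chi^2_{n-d}$ independent.

With $U=g^TMg$, the Cauchy–Schwarz inequality gives
$$1-\frac{\mathbb E_Qx_i}\tau=\mathbb E_Q\frac V{V+U}\ge\frac{(\mathbb E_QV)^2}{\mathbb E_Q[V(V+U)]}=\frac{n-d}{n-d+2+\mathbb E_Q\mathrm{Tr}M}. \tag{8}$$

**Step 4: The trace.** Let $N=N(t,d)$ and $\ell=1+\tau a_i$. Using Sherman–Morrison and then $S_0\preceq S$,
$$d-N=\mathrm{Tr}\big[(S+\ell z_iz_i^T)^{-1}(S_0+z_iz_i^T)\big]\ge\mathrm{Tr}M-\frac{\ell\,z_i^TS^{-1}S_0S^{-1}z_i}{1+\ell\chi}\ge\mathrm{Tr}M-1 .$$
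Let $k_A=\mathbb E_QN$, which depends on $W_n$ only through $A$. By (8),
$$\mathbb E_Qx_i\le T:=\psi(k_A),\qquad\psi(x)=\tau\Big(1-\frac{n-d}{n+3-x}\Big).$$
Now (7) and Step 1 give $\mathbb E_Qe^{-2t\hat K_d}\succeq e^{-2T\hat K_n}$. Taking expectations proves the first part of (2). The function $\psi$ is decreasing and concave on $[0,d]$, so $\mathbb ET\le\psi(k)$. This is the second part. ∎

*Proof of Corollary 2.2.* The hypothesis says that $k-\varepsilon d\ge n/2+3$. Since $\psi(n/2+3)=(1-\delta)t$, we get $\mathbb ET\le(1-\delta)t$.

The operator $\hat K_d$ is a sum of $d$ independent rank-one terms. By interlacing, deleting one lowers $N$ by an amount in $[0,1]$. The bounded differences inequality gives
$$\mathbb Ee^{h(N-k)}\le e^{h^2d/8}\quad(h\in\mathbb R),\qquad\mathrm{Var}\,N\le d/4. \tag{9}$$
By conditional Jensen, $k_A$ satisfies the same exponential bound, so $\Pr(k_A<k-\varepsilon d)\le e^{-2\varepsilon^2d}$. Off this event, $T\le(1-\delta)t$. Since $F_n$ is nonincreasing and at most $\|\xi\|^2$, (3) follows. ∎

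## C Derivation of the Queue

*Proof of Proposition 2.4.* Let $X_t$ be $t$ minus the work that has arrived by time $t$. Then $I_t=\sup_{x\le t}X_x$. The process $X$ is a Lévy process with no positive jumps, and $\frac12\log\mathbb Ee^{2\kappa X_1}$ is the right side of the first equation in (4).

For such a process, the supremum up to an independent exponential time of rate $\mu$ is exponential. Its rate is the positive root $h$ of $\log\mathbb Ee^{hX_1}=\mu$ [22, Chapter VII, Corollary 2]. So if $\mathbf e$ has rate $2s$, then $I_{\mathbf e}$ has rate $2\kappa$. Therefore
$$\mathbb EF_\infty(I_{\mathbf e})=\sum_j\xi_j^2\frac\kappa{\kappa+\lambda_j}=s\langle\xi,\mathscr R\xi\rangle.$$
Uniqueness of Laplace transforms proves the first claim. By Fubini's theorem, the server is idle at time $\mathbf e$ with probability $2s\,\mathbb EI_{\mathbf e}=s/\kappa=m$. ∎

## D Estimates for Power-law Spectra

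From now on Assumption 2 holds. Define
$$\Lambda(\kappa)=\sum_j\xi_j^2\frac\kappa{\kappa+\lambda_j},\qquad\kappa_d=(c_p/d)^{1/p}.$$
The function $\Lambda$ is increasing and $\Lambda(\kappa)/\kappa$ is decreasing. By comparison with an integral, $\sum_j\lambda_j/(\lambda_j+\kappa)\le c_p\kappa^{-p}$, with asymptotic equality as $\kappa\to0$.

Changing the signs of rows of $W$ shows that $\mathbb Eg(\hat K_d)$ is diagonal for every bounded $g$. If $g$ is convex, Jensen's inequality shows that its $j$-th entry is at least $g(\lambda_j)$. Taking $g(x)=1/(1+tx)$ gives
$$u(t,d)\le c_pt^p/d. \tag{10}$$
Let $w_j\in\mathbb R^d$ be the rows of $W$, and put $C_j=\check K_d-\lambda_jw_jw_j^T$. As in Step 2 of Section B,
$$\big[s(s+\hat K_d)^{-1}\big]_{jj}=\frac s{s+\lambda_jY_j},\qquad Y_j=s\,w_j^T(s+C_j)^{-1}w_j. \tag{11}$$

**Lemma D.1 (Loss floor).** *For all $t,r,d$, both $\bar F(t,d)$ and $P(r,d)$ are at least $\Lambda(\lambda_{2d+2})$.*

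*Proof.* Both are at least $\mathbb E\min_\theta\mathcal P(\theta)=\lim_{s\downarrow0}\mathbb E\langle\xi,s(s+\hat K_d)^{-1}\xi\rangle$. We have $C_j\succeq d^{-1}\lambda_{2d+2}Z^TZ$ for a standard Gaussian $(2d+1)\times d$ matrix $Z$. So $\mathbb EY_j/s\le1/\lambda_{2d+2}$. Apply Jensen's inequality to (11). ∎

**Lemma D.2 (Resolvent).** *Fix $z>0$ and let $s=z\kappa_d$. Let $\omega=\omega(z)>1$ solve $\omega-\omega^{1-p}=z$. As $d\to\infty$,*
$$u(1/s,d)\to\omega^{-p},\qquad\mathbb E\langle\xi,s(s+\hat K_d)^{-1}\xi\rangle\sim\Lambda(\omega\kappa_d).$$

*Proof.* In this proof put $m=1-u(1/s,d)$. Given $C_j$, the variable $Y_j$ has variance at most $2/d$. By interlacing, its conditional mean is within $1/d$ of $1-N(1/s,d)/d$. So (9) gives $\|Y_j-m\|_{L^2}\le Cd^{-1/2}$.

Next we bound $1/Y_j$. Project $w_j$ on the orthogonal complement of $\{w_i:i\le d/2,\ i\ne j\}$, and let $e$ be the unit vector along the result. By Cauchy–Schwarz,
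$$\frac1{Y_j}\le\frac{1+s^{-1}\sum_{i>d/2,\,i\ne j}\lambda_i\langle w_i,e\rangle^2}{\langle w_j,e\rangle^2}.$$
Here $d\langle w_j,e\rangle^2$ is chi-squared with at least $d/2$ degrees of freedom. The $\langle w_i,e\rangle$ in the numerator are $N(0,1/d)$ and independent of it. Since $\sum_{i>d/2}\lambda_i\le Csd$, we get $\|1/Y_j\|_{L^2}\le C$ for large $d$.

It follows that $m\ge c$. Also $\mathbb E|Y_j/m-1|$ and $\mathbb E|m/Y_j-1|$ tend to zero, uniformly in $j$.

Replacing $m$ by $Y_j$ multiplies $s/(s+\lambda_jm)$ by a factor between $1$ and $m/Y_j$. It multiplies $\lambda_jm/(s+\lambda_jm)$ by a factor between $1$ and $Y_j/m$. Summing (11) and its complement over $j$, with $\omega_d=z/m$, gives
$$\mathbb E\langle\xi,s(s+\hat K_d)^{-1}\xi\rangle\sim\Lambda(\omega_d\kappa_d),\qquad 1-\frac z{\omega_d}=u(1/s,d)\sim\frac1d\sum_j\frac{\lambda_j}{\lambda_j+\omega_d\kappa_d}\sim\omega_d^{-p}.$$
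Since $\omega_d\in[z,z/c]$, the second relation forces $\omega_d\to\omega$. ∎

## E From Gradient Flow to SGD

**Proposition E.1.** *Fix $c_0>0$. As $d\to\infty$, uniformly over $t=\gamma Br\ge c_0d^{2\alpha}$,*
$$P(r,d)\sim\bar F(t,d)/(1-\rho).$$

*Proof.* Let $q(x)=1-2\gamma Bx+\gamma^2B(B+1)x^2$, which is positive. By [1, Appendix B], the conditional loss $P_W(r)=\mathbb E[\mathcal P(\theta_r)\mid W]$ satisfies the exact Volterra equation
$$P_W(r)=\langle\xi,q(\hat K_d)^r\xi\rangle+\sum_{j=1}^r\mathcal K(j)P_W(r-j),\qquad\mathcal K(j)=\gamma^2B\,\mathrm{Tr}\big[\check K_d^2q(\check K_d)^{j-1}\big]. \tag{12}$$
Set $\mathcal K(0)=0$ and $R=\sum_{i\ge0}\mathcal K^{*i}$. Then $P_W(r)=\sum_{j\le r}R(j)\langle\xi,q(\hat K_d)^{r-j}\xi\rangle$.

**A good event.** Let $\Pi$ project on finitely many coordinates. In trace norm,
$$\|\hat K_d-\Pi\hat K_d\Pi\|_1\le2\big(\mathrm{Tr}\hat K_d\cdot\mathrm{Tr}[(1-\Pi)\hat K_d]\big)^{1/2}.$$
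These two traces and the entries of $\Pi\hat K_d\Pi$ are averages of $d$ i.i.d. variables with an exponential moment. So for each $\varepsilon>0$, the probability that $\|\hat K_d-D\|_1>\varepsilon$ is exponentially small in $d$. Choose $\varepsilon_d\to0$ slowly enough that $\mathcal G=\{\|\hat K_d-D\|_1\le\varepsilon_d\}$ fails with probability at most $e^{-\sqrt d}$ for large $d$. The limits in the next two paragraphs are uniform on $\mathcal G$.

**The sequence $R$.** By Lidskii's inequality, the eigenvalues of $\check K_d$ converge to $(\lambda_j)$ in $\ell^1$. They lie in a fixed interval $[0,L]$ on which $q(x)\le1-cx$. Thus $\mathcal K$ converges pointwise to the kernel built from $D$. Its sum converges to the sum $\rho$ of that kernel. By Scheffé's lemma, $\mathcal K$ converges in $\ell^1$. Hence $R$ converges in $\ell^1$ to a sequence with sum $1/(1-\rho)$.

Let $a$ be the vector of eigenvalues of $\check K_d$. Expanding the power shows that, for $j\ge1$,
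$$R(j)=\gamma^2B\,a^T\big(\mathrm{diag}(q(a_i))+\gamma^2Baa^T\big)^{j-1}a .$$
This is a summable positive mixture of nonnegative geometric sequences, so it is nonincreasing. Consequently
$$\max_{j>r/2}R(j)\le\frac Cr\sum_{j\ge r/4}R(j)=o(1/r).$$

**Comparison.** We claim that, uniformly in $x\in[0,L]$,
$$\sum_{j\le r}R(j)q(x)^{r-j}=\frac{e^{-2tx}}{1-\rho}+\frac{o(1)}{1+tx}. \tag{13}$$
The terms with $j>r/2$ belong to the error, because $\sum_{i\le r}q(x)^i\le Cr/(1+tx)$. For $j\le r/2$, the quantity $\sup_x(1+tx)|q(x)^{r-j}-e^{-2tx}|$ is uniformly bounded. It tends to zero for each fixed $j$, since $\log q(x)=-2\gamma Bx+O(x^2)$ and $q(x)\le e^{-cx}$. The $\ell^1$ convergence of $R$ now gives (13). So on $\mathcal G$,
$$P_W(r)=\frac{F_d(t)}{1-\rho}+o(1)\,\langle\xi,(1+t\hat K_d)^{-1}\xi\rangle .$$

**Expectations.** For any fixed $t_0$, eventually $F_d(t)\le F_d(t_0)$, and $F_d(t_0)\to F_\infty(t_0)$ on $\mathcal G$. So $P_W(r)\to0$ on $\mathcal G$, and the cap in the definition of $P$ is inactive there. By Lemma D.2 and monotonicity in $t$, the error term has mean $o(\Lambda(\kappa_d))$. The complement of $\mathcal G$ contributes $O(e^{-\sqrt d})$. Both are negligible, because Lemma D.1 gives
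$$\bar F(t,d)\ge c\Lambda(\kappa_d)\ge c'd^{-2\alpha}. \tag{14}$$
∎

*Proof of Theorem 2.3.* By (10), $t\ge cd^{2\alpha}$. So Proposition E.1 applies to both runs. Take $n=\lceil(1+\delta)d\rceil$ and a fixed $\varepsilon>0$ with $\delta+2\varepsilon<2u-1$. For large $d$, Corollary 2.2 applies with $n/d-1\ge\delta$ in place of $\delta$. Since $\bar F$ is nonincreasing in time,
$$\bar F\big(\gamma B\lceil(1-\delta)r\rceil,n\big)\le\bar F(t,d)+e^{-2\varepsilon^2d}\|\xi\|^2.$$
The last term is negligible by (14). ∎

## F The Scaling Function

Now let $b_j=j^{-\beta}$. As $\kappa\to0$, comparison with an integral gives $\Lambda(\kappa)\sim C\kappa^\sigma$ if $\beta\ne1/2$, and $\Lambda(\kappa)\sim p\kappa\log(1/\kappa)$ if $\beta=1/2$. In every case, $\Lambda(h\kappa)/\Lambda(\kappa)\to h^\sigma$ for $h>0$.

**Proposition F.1.** *Let $d\to\infty$ with $(2t\kappa_d)^p\to y\in(0,\infty)$. Then*
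$$\bar F(t,d)/\Lambda(\kappa_d)\to\sigma y^{-\sigma/p}\Psi_\sigma(y),$$
*and $u(t,d)$ converges to the solution of $2^pu(1-u)^{-p}=y$.*

*Proof.* Put $H_d(x)=\bar F(x/(2\kappa_d),d)/\Lambda(\kappa_d)$. By Lemma D.2, $\int_0^\infty e^{-zx}H_d(x)\,dx\to\omega(z)^\sigma/z$ for all $z>0$. For large $z$, Lagrange inversion of $\omega=z+\omega^{1-p}$ gives the absolutely convergent series
$$\frac{\omega(z)^\sigma}z=\sigma\sum_{n\ge0}\frac{\Gamma(\sigma+n(1-p))}{n!\,\Gamma(1+\sigma-np)}\,z^{-(1-\sigma+np)}.$$
The power $z^{-(1-\sigma+np)}$ is the Laplace transform of $x^{np-\sigma}/\Gamma(1-\sigma+np)$. The one exception is $\sigma=1$, $n=0$, where it is the transform of a unit mass at zero.

Since $1/(\Gamma(1+h)\Gamma(1-h))=\mathrm{sinc}\,h$, the series is the transform of a measure with density $\sigma x^{-\sigma}\Psi_\sigma(x^p)$ on $(0,\infty)$. By the continuity theorem for Laplace transforms, $H_d(x)\,dx$ converges vaguely to this measure. Each $H_d$ is monotone and the limiting density is continuous. So $H_d$ converges to it locally uniformly on $(0,\infty)$.

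For the second claim, use Lemma D.2 at $z=2y^{-1/p}$, together with monotonicity of $u$ in $t$. The limit satisfies $u=\omega^{-p}$ and $z=\omega(1-u)$. Eliminating $\omega$ gives the stated equation. ∎

**Lemma F.2 (One minimum).** *The function $J(y)=y\Psi_\sigma'(y)-\eta\Psi_\sigma(y)$ is strictly increasing on $[0,\infty)$. If $\sigma<1$, it has exactly one positive zero. If $\sigma=1$, then $y^{-\eta}\Psi_1(y)$ increases strictly from $0$.*

*Proof.* We show by induction on $\lceil\sigma/p\rceil$ that, for $\sigma\in(0,1]$ and $y>0$,
$$\Psi_\sigma'>0\qquad\text{and}\qquad y\Psi_\sigma''+(1-\sigma/p)_+\Psi_\sigma'>0. \tag{15}$$

Suppose first that $\sigma\le p$. By (5) and the reflection formula,
$$\sigma\Psi_\sigma-py\Psi_\sigma'=\sum_{n\ge0}\frac{(-y)^n}{n!\,\Gamma(1-\sigma-n(1-p))}.$$
Differentiating gives
$$py\Psi_\sigma''+(p-\sigma)\Psi_\sigma'=\mathcal W(y):=\sum_{n\ge0}\frac{(-y)^n}{n!\,\Gamma(p-\sigma-n(1-p))}. \tag{16}$$
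This is a Wright function. By [23], the function $x\mapsto x^{p-\sigma-1}\mathcal W(yx^{p-1})$ has Laplace transform $z^{-(p-\sigma)}e^{-yz^{1-p}}$. So it is a fractional integral, of order $p-\sigma\ge0$, of a one-sided stable density. Hence $\mathcal W(y)>0$, which is the second part of (15). It says that $y^{1-\sigma/p}\Psi_\sigma'$ is increasing. Since $\Psi_\sigma'(0)>0$, the first part follows.

Suppose next that $\sigma>p$, and put $\varsigma=\sigma-p\in(0,1)$. Comparing coefficients in (5) gives
$$\Psi_\sigma'=\varsigma\Psi_\varsigma+(1-p)y\Psi_\varsigma',\qquad\Psi_\sigma''=\varsigma\Psi_\varsigma'+(1-p)\big(\Psi_\varsigma'+y\Psi_\varsigma''\big).$$
Both are positive, by $\Psi_\varsigma(0)>0$ and the induction hypothesis. This proves (15).

Since $\eta<\min(1,\sigma/p)$, (15) gives $J'=y\Psi_\sigma''+(1-\eta)\Psi_\sigma'>0$. It also gives $\Psi_\sigma(y)\ge cy^{\min(1,\sigma/p)}$ for large $y$. So $y^{-\eta}\Psi_\sigma\to\infty$, and $J$ is eventually positive. Finally, $J(0)=-\eta\,\Gamma(\sigma)\,\mathrm{sinc}\,\sigma$. This is negative if $\sigma<1$. If $\sigma=1$, then $J(0)=0$ and $\Psi_1(y)=O(y)$ as $y\to0$. ∎

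When $p=\sigma=1/2$, the stable density is explicit and $\mathcal W(y)=ye^{-y^2/4}/(2\sqrt\pi)$. Integrating (16) with $\Psi_{1/2}(0)=2/\sqrt\pi$ and $\Psi_{1/2}'(0)=1$ gives (6).

## G Compute-optimal Curves

*Proof of Theorem 3.1.* Define $d_0$ by $d_0^{1+p}=c_p(2\gamma\mathfrak f)^p$, and write $P_d=P(\lfloor\mathfrak f/(Bd)\rfloor,d)$. Suppose $\mathfrak f\to\infty$ and $(d_0/d)^{1+p}\to y\in(0,\infty)$. Then $(2t\kappa_d)^p\to y$, and Propositions E.1 and F.1 give
$$\frac{(1-\rho)P_d}{\Lambda(\kappa_{d_0})}\to\sigma y^{-\eta}\Psi_\sigma(y). \tag{17}$$

**Small widths.** Fix $L>1$. For large $\mathfrak f$ and all $d\le d_0/L$, Lemma D.1 gives $P_d\ge cL^{\sigma/p}\Lambda(\kappa_{d_0})$, with $c$ independent of $L$. Comparing with (17) at $y=1$ shows that $d^\star/d_0$ stays away from zero.

**Part (a).** Here $\sigma=1$. By Lemma F.2, the limit in (17) is strictly increasing in $y$. So $d^\star/d_0$ has no finite limit point, since a larger constant multiple of $d_0$ would do better. Thus $d^\star/d_0\to\infty$, and (10) gives $u^\star(\mathfrak f)\le(d_0/d^\star)^{1+p}\to0$.

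**Part (b).** We first exclude large widths. By Bernoulli's inequality, $q(x)^r\ge(1-2tx)_+$. The right side is convex and at most one. So (12) and the Jensen bound of Section D give
$$P_d\ge\sum_j\xi_j^2(1-2t\lambda_j)_+ .$$
If $d\ge Ld_0$, then $2t\le1/(L\kappa_{d_0})$. For large $\mathfrak f$, the sum is then at least $cL^\sigma\Lambda(\kappa_{d_0})$, with $c$ independent of $L$.

Hence $d^\star/d_0$ stays in a compact subset of $(0,\infty)$. By (17) and Lemma F.2, $(d_0/d^\star)^{1+p}\to y^\star$ and $P^\star(\mathfrak f)\sim C\mathfrak f^{-\eta}$. Proposition F.1 gives $u^\star(\mathfrak f)\to u_\infty>0$.

Suppose that $u_\infty>1/2$. Theorem 2.3 then gives $\delta>0$ and budgets $\mathfrak f'\sim(1-\delta^2)\mathfrak f$ with $P^\star(\mathfrak f')\le(1+o(1))P^\star(\mathfrak f)$. This contradicts $P^\star(\mathfrak f)\sim C\mathfrak f^{-\eta}$.

**Part (c).** The function $J$ is smooth in $(y,\sigma)$ near $(0,1)$. As $\sigma\uparrow1$, we have $J(0)\sim-(1-\sigma)/(1+p)$. At $\sigma=1$, we have $J'(0)=p/((1+p)\Gamma(p))$. The implicit function theorem gives
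$$y^\star\sim\Gamma(p)(1-\sigma)/p=\Gamma(p)(1-2\beta),$$
and $u_\infty\sim2^{-p}y^\star$.

Finally, fix $\sigma<1$ and let $p\to0$. The coefficients in (5) are bounded by $\Gamma(\sigma)$. So $\Psi_\sigma(y)$ converges to $\Gamma(\sigma)\,\mathrm{sinc}(\sigma)(1-y)^{-\sigma}$, locally uniformly on $|y|<1$. Then $J$ converges to a positive multiple of $(2y-1)(1-y)^{-\sigma-1}$. Its unique zero $y^\star$ tends to $1/2$, and so does $u_\infty$. ∎
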